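\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand\eps{\varepsilon}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\Pr{\operatorname{\mathbb P}}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cI{\mathcal I}
\newcommand\cR{\mathcal R}
\newcommand\ind[1]{\mathbf 1_{\{#1\}}}
\newcommand\tr{^{\mathsf T}}

\begin{document}
\title{On the differential equation method with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the accuracy of the differential equation method when the expected one-step changes are conditioned only on the last $m$ values of the tracked variables.
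For a fixed number of variables, bounded changes, negligible trend and initial errors, and $m=o(n)$, the worst-case error has order $\sqrt{n\log(n/m)}$, and we find the optimal constant.
In fact every non-degenerate density-dependent lattice chain has a `twin', with the same law on any $m$ consecutive steps, whose error has this order.
If the changes only have bounded conditional $p$th moments, $p\ge2$, there is a phase transition: for $m=1$ the worst-case order is $n^{2/(p+1)}$ when $p<3$, and $\sqrt{n\log n}$ when $p\ge3$.
\end{abstract}

\section{Introduction}
The differential equation method shows that a random process follows the differential equation suggested by its expected one-step changes.
It goes back to Kurtz~\cite{K70}, and owes its place in combinatorics to the general theorem of Wormald~\cite{W95,W99}.
Warnke~\cite{W19} gave a short proof which achieves errors of order $\sqrt n$; see~\cite{DN,BM} for other versions.
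These results either assume the Markov property or condition the expected changes on the entire history.

The informal summary in \cite[Section~1.1]{W19}, however, conditions only on the \emph{current values} of the tracked variables.
This is much weaker than the hypothesis of \cite[Theorem~2]{W19}: it provides no martingale, and it is not preserved by stopping.
In this note we ask how accurate the method is under the weaker hypothesis and, more generally, when the last $m$ values are remembered.

The closest earlier work that we know is by Hayes~\cite{H}, on `very-weak martingales', which satisfy $\E(X_{i+1}\mid X_i)=X_i$.
He showed that such a sequence has the same consecutive pair distributions as some martingale, and deduced tail bounds at a fixed time (the idea resembles Gy\"ongy's Markovian projection~\cite{G}).
His device and a union bound would give the method with error $O(\sqrt{n\log n})$.
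Our concern is what is really lost along the whole trajectory.
Random walks with $k$-wise independent steps~\cite{BKR,N} raise similar questions, under a different restriction.

After two informal subsections, Section~\ref{sec:main} proves the method with limited memory, and Section~\ref{sec:opt} proves that its error bounds are optimal.
Section~\ref{sec:final} has some closing comments.

\subsection{Flavour of the results}
Suppose that we track a fixed number of variables for $Tn$ steps, that their expected changes given the last $m$ values are described by an $L$-Lipschitz function, and that the trend and initial errors are negligible.
Our findings are as follows (`whp' means with probability tending to~$1$ as $n\to\infty$).
\begin{itemize}
\item If the changes are bounded by $\beta$ and $m=o(n)$, then whp the error is at most
\begin{equation}\label{eq:flavour}
(1+o(1))\,\beta\sqrt{\tfrac{e^{2LT}-1}{2L}\cdot n\log(n/m)},
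\end{equation}
and the constant is best possible (Theorem~\ref{thm:DEM} and Example~\ref{ex:sharp}).
\item The logarithm is needed even if the law of any $m$ consecutive steps is exactly that of a given non-degenerate density-dependent lattice chain. For each such chain we find the optimal constant (Theorem~\ref{thm:twin}).
\item If the changes only have bounded conditional $p$th moments, $p\ge2$, then the worst-case error has order
\begin{equation}\label{eq:hp}
h_p:=\sqrt{n\log(2Tn/m)}+\bigl(n^2/\sqrt m\bigr)^{1/(p+1)}
\end{equation}
(Theorems~\ref{thm:mom} and~\ref{thm:momlow}). So bounded variances give $n^{1/2}$ with the full history, but only $n^{2/3}$ with the current values.
\end{itemize}

\subsection{Motivation: a walk that rarely turns}
Consider the following $\pm1$ walk, modelled on lifted Markov chains~\cite{DHN,TCV}.
It starts at $Y(0)=0$ with a uniform step.
If it arrives at $Y(i)=x$ moving away from the origin, it turns round with probability $|x|/(i+|x|)$. Otherwise it keeps its direction.
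By induction, each pair $(Y(i),Y(i+1))$ is distributed as for simple random walk.
Indeed, given $Y(i)=x>0$ the previous step was upwards with probability $(i+x)/(2i)$, so the next one is upwards with probability $\frac{i+x}{2i}\cdot\frac{i}{i+x}=\frac12$; the cases $x\le0$ follow by symmetry.
Thus the expected change given $Y(i)$ is zero, although the next step is nearly determined by the previous one.

The following heuristic explains our proofs.
Within $n$ steps, both walks cross a level $h\gg\sqrt n$ about $\sqrt n\,e^{-h^2/(2n)}$ times on average, up to minor factors.
For simple random walk these crossings come in large clusters.
For the new walk they do not, so it should reach $h\approx\sqrt{n\log n}$.
Our upper bounds accordingly count crossings. For the lower bounds, the max-flow min-cut theorem shows that the best such count is always attained.

\section{The method with limited memory}\label{sec:main}
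We write $\|\cdot\|$ for the $\ell^\infty$-norm, which also defines Lipschitz constants.
Throughout $K:=\lfloor Tn\rfloor$, and $Y=(Y(i))_{0\le i\le K}$ is a random sequence in $\RR^a$.
Its \emph{window} at time $i$ is
\[
W(i):=\bigl(Y(j)\bigr)_{\max\{0,\,i-m+1\}\le j\le i}.
\]
An \emph{$m$-twin} of $Y$ is a process for which each pair $(W(i),Y(i+1))$ has the same law as for~$Y$.

\begin{theorem}[Limited memory]\label{thm:DEM}
Let $a,n,m\ge1$ be integers and $L,T,\beta>0$, $R\ge1$, $\delta\ge0$ be reals, with $m\le Tn$.
Let $F$ be an $L$-Lipschitz function from $\cD\subseteq\RR^{a+1}$ to $\RR^a$ with $\|F\|\le R$, and let $y$ solve $y'(t)=F(t,y(t))$ on $[0,T]$.
Assume that, whenever $i<K$ and $(i/n,Y(i)/n)\in\cD$,
\begin{enumerate}
\item[(i)] $\bigl\|\E\bigl(Y(i+1)-Y(i)\mid W(i)\bigr)-F(i/n,Y(i)/n)\bigr\|\le\delta$,
\item[(ii)] $\|Y(i+1)-Y(i)\|\le\beta$,
\end{enumerate}
and that initially
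\begin{enumerate}
\item[(iii)] $\|Y(0)-y(0)n\|\le\lambda n$, where $\lambda\ge\delta\min\{T,L^{-1}\}+R/n$.
\end{enumerate}
Given $x\ge1$, put $v:=(1-e^{-2LT})/(2L)$ and $H:=e^{LT}(2\lambda n+x\beta\sqrt{vn})$.
If $\cD$ contains all $(t,z)$ with $t\in[0,T]$ and $\|z-y(t)\|<H/n$, then
\begin{equation}\label{eq:main}
\Pr\Bigl(\max_{i\le K}\bigl\|Y(i)-y(\tfrac in)n\bigr\|\ge H\Bigr)\le 8(1+LT)(2a)^{1+LT}\sqrt{Tn/m}\cdot x^2e^{-x^2/2}.
\end{equation}
\end{theorem}

For fixed $a,L,T,\beta$, with $\lambda=O(n^{-1/2})$ and $m=o(n)$, the choice $x^2=\log(n/m)+3\log\log(n/m)$ gives~\eqref{eq:flavour}.

\begin{remark}
If (i) holds given the full history, then \eqref{eq:max} below replaces the right side of \eqref{eq:main} by $(2a)^{1+LT}e^{-x^2/2}$.
For $H=3e^{LT}\lambda n$ the exponent is then $n\lambda^2/(2v\beta^2)$, where $v\le\min\{T,1/(2L)\}$. The corresponding exponent in \cite[Theorem~2]{W19} is $n\lambda^2/(8T\beta^2)$.
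\end{remark}

\subsection{Proof}
We bound the failure probability by a sum of terms that each involve at most $m$ consecutive steps.
Such a sum is the same for all twins, so we may evaluate it for a twin to which martingale arguments apply.
The first lemma is Hayes's device~\cite{H} applied to windows (see Appendix~\ref{sec:apx}).

\begin{lemma}[Markov twin]\label{lem:markov}
Every process has an $m$-twin for which the conditional law of $Y(i+1)$ given $Y(0),\dots,Y(i)$ depends only on $W(i)$.
\end{lemma}

Split time into $N:=\lceil K/m\rceil$ blocks with endpoints $i_r:=\min\{rm,K\}$.

\begin{lemma}[Counting crossings]\label{lem:cross}
Let $w>0$, and let $Z(i)$ be a real function of $(i,Y(i))$ with $Z(0)\le h-w$.
Let $\tau_r$ be the first $j\in[i_r,i_{r+1}]$ with $Z(j)\ge h$, or $i_{r+1}$ if there is none, and put $\Delta_r:=(Z(\tau_r)-Z(i_r))_+$.
Then
\begin{align}
\Pr\bigl(\max_iZ(i)\ge h\bigr)&\le\sum_{r<N}\E\Bigl(\min\{1,\Delta_r/w\}\ind{Z(\tau_r)>h-w}\Bigr)\label{eq:cross1}\\
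&\le\sum_{r<N}\Bigl[w^{-1}\E\bigl(\Delta_r\ind{Z(i_r)>h-2w}\bigr)+\Pr(\Delta_r>w)\Bigr],\label{eq:cross2}
\end{align}
and both sums take the same value for all $m$-twins.
\end{lemma}
\begin{proof}
Let $\phi(z):=\min\{1,(z-h+w)_+/w\}$.
If $Z$ first reaches $h$ at a time in $(i_s,i_{s+1}]$, then by telescoping $\sum_{r\le s}[\phi(Z(\tau_r))-\phi(Z(i_r))]=1$.
Each summand is at most the non-negative variable in \eqref{eq:cross1}.
For \eqref{eq:cross2}, distinguish whether $\Delta_r\le w$.
Finally, the $r$th terms depend only on the law of $(Y(i_r),\dots,Y(i_{r+1}))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DEM}]
We first \emph{rescale the error}.
Put $X(i):=Y(i)-y(i/n)n$, $\rho:=1+L/n$, $\delta':=\delta+LR/n$, and
\[
Z(i):=\rho^{-i}\|X(i)\|-B_i,\qquad B_i:=\lambda n+\delta'\sum_{j<i}\rho^{-j-1},\qquad h:=x\beta\sqrt{vn}.
\]
The last sum is at most $\min\{Tn,n/L\}$, so (iii) gives $B_i\le2\lambda n$ and $Z(0)\le0$.
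Hence $Z(i)<h$ implies $\|X(i)\|<H$, and thus $(i/n,Y(i)/n)\in\cD$.
It suffices to bound the sum in \eqref{eq:cross1}, with $w:=h/x^2$.
Conditions (i)--(iii) pass to twins, so by Lemma~\ref{lem:markov} we may assume that (i) holds given $\cF_i:=\sigma(Y(0),\dots,Y(i))$.

Next comes a \emph{deterministic estimate}.
Let $\xi(i):=Y(i+1)-\E(Y(i+1)\mid\cF_i)$ if $(i/n,Y(i)/n)\in\cD$, and $\xi(i):=0$ otherwise.
Put $M_{i,j}:=\max_{i\le l\le j}\|\sum_{i\le s<l}\xi(s)\|$ and $M_r:=M_{i_r,i_{r+1}}$.
Since $y$ is $R$-Lipschitz and $R\ge1$, whenever $Z(i)<h$ we have
\begin{equation}\label{eq:step}
\|X(i+1)-X(i)-\xi(i)\|\le\tfrac Ln\|X(i)\|+\delta'.
\end{equation}
Suppose that $Z(l)<h$ for $i\le l<j$. Summing \eqref{eq:step} and using induction, as in the Gronwall argument of~\cite{W19}, gives
$\|X(j)\|\le\rho^{j-i}(\|X(i)\|+M_{i,j})+\delta'\sum_{i\le l<j}\rho^{j-l-1}$.
Therefore
\begin{equation}\label{eq:gron}
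Z(j)\le Z(i)+M_{i,j},\qquad\text{and in particular}\qquad\Delta_r\le M_r.
\end{equation}

Now we prove a \emph{tail bound with the right variance}.
For $\theta>0$ let
\[
\Phi_i:=e^{-\theta B_i}\sum_{1\le k\le a}\sum_{\pm}\exp\bigl(\pm\theta\rho^{-i}X_k(i)\bigr),
\]
so that $\Phi_0\le2a$ and $\Phi_i\ge e^{\theta Z(i)}$.
With $\eta:=1-1/\rho\le L/n$, inequality \eqref{eq:step} yields
\[
\pm\rho^{-i-1}X_k(i+1)\le(1-\eta)\bigl(\pm\rho^{-i}X_k(i)\bigr)+\eta\rho^{-i}\|X(i)\|+\rho^{-i-1}\bigl(\delta'\pm\xi_k(i)\bigr).
\]
Given $\cF_i$, the variable $\xi_k(i)$ is centred and lies in an interval of length $2\beta$, so Hoeffding's lemma gives $\E(e^{s\xi_k(i)}\mid\cF_i)\le e^{s^2\beta^2/2}$ for real~$s$.
Also, any $2a$ positive numbers $c_j$ satisfy $(\max_jc_j)^\eta\sum_jc_j^{1-\eta}\le(2a)^\eta\sum_jc_j$, by H\"older's inequality.
So whenever $Z(i)<h$,
\[
\E(\Phi_{i+1}\mid\cF_i)\le(2a)^{L/n}\exp\bigl(\theta^2\beta^2\rho^{-2i-2}/2\bigr)\,\Phi_i.
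\]
Note that $\sum_{i<K}\rho^{-2i-2}=(1-\rho^{-2K})/(\rho^2-1)\le vn$.
Stopping when $Z$ first reaches $g$, and using Markov's inequality with $\theta=g/(\beta^2vn)$, we obtain
\begin{equation}\label{eq:max}
\Pr\bigl(\max_iZ(i)\ge g\bigr)\le(2a)^{1+LT}e^{-g^2/(2\beta^2vn)}\qquad\text{for }0\le g\le h.
\end{equation}

Finally we \emph{sum over the blocks}.
Put $q:=(2a)^{1+LT}e^{-x^2/2}$.
As $(x-1/x)^2\ge x^2-2$, the event $\mathcal E:=\{\max_iZ(i)\ge h-w\}$ has probability at most $eq$.
The maximal Azuma--Hoeffding inequality gives $\Pr(M_r\ge s)\le2ae^{-s^2/(2m\beta^2)}$.
With $s_0:=x\beta\sqrt m$ it follows that
\[
\E(M_r\mathbf 1_{\mathcal E})\le s_0\Pr(\mathcal E)+\int_{s_0}^\infty\Pr(M_r\ge s)\,\mathrm ds\le(e+1)\,q\,s_0.
\]
So the sum in \eqref{eq:cross1} is at most $(e+1)qx^2N\sqrt{m/(vn)}$.
Since $N\le2Tn/m$ and $T/v\le1+2LT\le(1+LT)^2$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Extension to unbounded one-step changes}
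\begin{theorem}[Bounded moments]\label{thm:mom}
Let $p\ge2$ and $\eps>0$. There is $C=C(\eps,p,a,L,T,\beta)$ with the following property.
In Theorem~\ref{thm:DEM}, replace (ii) by $\E(\|Y(i+1)-Y(i)\|^p\mid W(i))\le\beta^p$, and put $H:=e^{LT}(2\lambda n+Ch_p)$, with $h_p$ as in \eqref{eq:hp}.
Then the probability in \eqref{eq:main} is at most~$\eps$.
\end{theorem}
\begin{proof}
We keep the rescaling and the deterministic estimate, now with $h:=Ch_p$ and $w:=h/3$, and bound the sum \eqref{eq:cross2} for the Markov twin.
Implicit constants and $c>0$ depend only on $p,a,L,T,\beta$.

The Fuk--Nagaev inequality for martingales~\cite{F73,R} states the following (for $p=2$ it follows from Kolmogorov's inequality).
If $\ell$ martingale differences have conditional $p$th absolute moments $O(1)$, then their partial sums reach $g$ in absolute value with probability $O(\ell/g^p+e^{-cg^2/\ell})$.

By \eqref{eq:gron} we have $\Delta_r\le M_r$ and $\Pr(Z(i_r)>h/3)\le\Pr(M_{0,K}\ge h/3)$.
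Doob's inequality gives $\E(M_r\mid\cF_{i_r})=O(\sqrt m)$.
So the sum \eqref{eq:cross2} is
\[
O\Bigl(\frac n{\sqrt m\,h}\Bigl(\frac n{h^p}+e^{-ch^2/n}\Bigr)+\frac nm\Bigl(\frac m{h^p}+e^{-ch^2/m}\Bigr)\Bigr).
\]
We have $h^{p+1}\ge C^{p+1}n^2/\sqrt m$, $h^2\ge C^2n\log(2Tn/m)$ and $m\le Tn$. Hence all four terms tend to zero as $C\to\infty$, uniformly in $n$ and~$m$.
\end{proof}

\section{Optimality}\label{sec:opt}
Fix $T>0$, $\hat y\in\RR^a$, a finite set $S\subseteq\ZZ^a$ whose differences generate the group $\ZZ^a$, and Lipschitz functions $\mu_s:[0,T]\times\RR^a\to[0,1]$ with $\sum_{s\in S}\mu_s=1$.
The associated \emph{density-dependent chain} starts at a deterministic lattice point $Y(0)=\hat yn+O(1)$, and at time $i$ takes the step $s$ with probability $\mu_s(i/n,Y(i)/n)$.
Let $F(t,z)$ be the mean of the distribution $\mu(t,z)$, and let $y$ solve $y'=F(t,y)$ with $y(0)=\hat y$.
We call the chain \emph{non-degenerate} if all $\mu_s$ are positive and continuously differentiable near each point $(t,y(t))$ with $0<t\le T$.

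Let $G(t)$ be the covariance matrix of $\mu(t,y(t))$, let $J(t):=\partial_zF(t,y(t))$, and let $\Psi$ solve $\partial_t\Psi(t,\tau)=J(t)\Psi(t,\tau)$ with $\Psi(\tau,\tau)$ the identity. Put
\[
\Sigma^{t_0}(t):=\int_{t_0}^t\Psi(t,\tau)G(\tau)\Psi(t,\tau)\tr\,\mathrm d\tau,\qquad\gamma:=\max_{t\le T}\max_{k\le a}\Sigma^0_{kk}(t)>0.
\]
Here $\Sigma^0(t)$ is the covariance in the usual central limit theorem for such chains (cf.~\cite{K71}).

\begin{theorem}[The worst twin]\label{thm:twin}
Let $Y$ be a non-degenerate density-dependent chain, let $m=o(n)$, and put $\Lambda:=\sqrt{n\log(n/m)}$. For each fixed $\eps\in(0,1)$:
\begin{enumerate}
\item[(a)] every $m$-twin $Y'$ whp satisfies $\max_{i\le K}\|Y'(i)-y(i/n)n\|\le(1+\eps)\sqrt\gamma\,\Lambda$;
\item[(b)] some $m$-twin $Y'$ whp satisfies $\max_{i\le K}\|Y'(i)-y(i/n)n\|\ge(1-\eps)\sqrt\gamma\,\Lambda$.
\end{enumerate}
\end{theorem}

\begin{example}[Empty bins]
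Throw balls one by one into $n$ bins, and count the empty bins. Here $S=\{-1,0\}$, $\mu_{-1}(t,z)=z$ for $z\in[0,1]$, $y(t)=e^{-t}$, and $\Sigma^0(t)=e^{-t}-(1+t)e^{-2t}$.
The true process has error of order $\sqrt n$. Yet some process with the same law on any $m=o(n)$ consecutive steps has error of order~$\Lambda$.
\end{example}

\begin{example}[Sharpness of \eqref{eq:flavour}]\label{ex:sharp}
Take $a=1$, $\hat y=0$, $S=\{-1,0,1\}$, and near $z=0$ put $\mu_0=\eta$ and $\mu_{\pm1}=(1-\eta\pm Lz)/2$.
Then $F(t,z)=Lz$ near $z=0$, and $\gamma=(1-\eta)(e^{2LT}-1)/(2L)$.
All twins satisfy (i) and (ii) with $\delta=0$ and $\beta=1$, and $\eta>0$ is arbitrarily small. Other values of $\beta$ follow by scaling.
\end{example}

\begin{theorem}[Sharpness of Theorem~\ref{thm:mom}]\label{thm:momlow}
Fix $p\ge2$ and $T=1$. For any $1\le m\le n$ and $h=o(h_p)$ there is an integer-valued process with $Y(0)=0$,
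\[
\E\bigl(Y(i+1)-Y(i)\mid W(i)\bigr)=0\quad\text{and}\quad\E\bigl(|Y(i+1)-Y(i)|^p\mid W(i)\bigr)\le1\quad\text{for all }i<n,
\]
such that whp $\max_{i\le n}|Y(i)|\ge h$.
\end{theorem}

\subsection{The upper bound for twins}
\begin{proof}[Proof of Theorem~\ref{thm:twin}(a)]
Define $X$, $\xi$ and $M_r$ for the chain $Y$ as before, with $\cD=[0,T]\times\RR^a$, $\delta=0$ and $\lambda=O(1/n)$.
By \eqref{eq:gron} we have $\max_i\|X(i)\|=O(1+M_{0,K})$. Thus
\begin{equation}\label{eq:second}
\E\max_i\|X(i)\|^2=O(n),
\end{equation}
and for a large constant $C$ the event $\mathcal G:=\{\max_i\|X(i)\|\le C\Lambda\}$ fails with probability $O(1/N)$.

On $\mathcal G$ we linearise.
The vector $X(j+1)-\Psi(\frac{j+1}n,\frac jn)X(j)-\xi(j)$ is $O(\Lambda/n)$ for all $j$. For any fixed $t_0>0$, it is $o(\Lambda/n)$ uniformly in $j\ge t_0n$. Hence
\[
X(i)=\sum_{j<i}\Psi\bigl(\tfrac in,\tfrac{j+1}n\bigr)\xi(j)+o(\Lambda).
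\]
For fixed $i$, each coordinate of this sum has bounded martingale differences, whose conditional variances add up to at most $(\gamma+o(1))n$ on~$\mathcal G$.
Freedman's inequality~\cite{F75} says that a martingale $M$ started at $0$, with differences bounded by $c$ and summed conditional variances $V$, satisfies $\Pr(M\ge g,\,V\le\sigma^2)\le e^{-g^2/(2\sigma^2+2cg)}$.
So, uniformly in $i$,
\[
\Pr\bigl(\|X(i)\|>(1+\eps/3)\sqrt\gamma\Lambda\bigr)\le N^{-(1+\eps/3)^2/2+o(1)}+O(1/N)=O(N^{-1/2}).
\]
Now apply \eqref{eq:cross2} with $Z:=\|X\|$, $h:=(1+\eps)\sqrt\gamma\Lambda$ and $w:=\eps\sqrt\gamma\Lambda/3$.
By \eqref{eq:step} we have $\Delta_r\le M_r+O(m\Lambda/n)=M_r+o(\sqrt m)$.
Thus $\E(\Delta_r\mid\cF_{i_r})=O(\sqrt m)$ and $\Pr(\Delta_r>w)\le2ae^{-\Omega(\Lambda^2/m)}=o(1/N)$.
The sum \eqref{eq:cross2} is therefore $O(\sqrt{Nm}/\Lambda)+o(1)=o(1)$.
\end{proof}

\subsection{Twins from flows}
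The next lemma says that a union bound over `entrances', in the spirit of Hunter~\cite{Hu}, is exactly attained by a twin.
Wald and Globerson~\cite{WG} previously used maximum flows to optimise probabilities given the marginals along a chain. We prove the form that we need in Appendix~\ref{sec:apx}.

\begin{lemma}[Duality]\label{lem:dual}
Let $Y$ take finitely many values, and let $A_0,\dots,A_K\subseteq\RR^a$.
There are an $m$-twin $Y'$ and $\{0,1\}$-valued functions $f_i$ of $W(i)$, with $f_i=1$ whenever $Y(i)\in A_i$, such that
\[
\Pr\bigl(Y'(i)\in A_i\text{ for some }i\bigr)=\E\sum_{0\le i\le K}(f_i-f_{i-1})_+,\qquad\text{where }f_{-1}:=0.
\]
\end{lemma}

To use this we must bound the right side from below for \emph{every} choice of $(f_i)$.
The idea is that $f_i$ rarely changes with time, which forces it to be nearly constant in space.
Put $d:=\lceil\sqrt m\rceil$, let $b$ be a multiple of $d$, and call the sets $bz+[0,b)^a$ with $z\in\ZZ^a$ \emph{cubes}. Sums and fractions over cubes refer to their lattice points.

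\begin{lemma}[A criterion]\label{lem:crit}
Let $Y$ be a Markov chain on $\ZZ^a$ that takes finitely many values, let $m=o(n)$, and let $I\subseteq[0,K-2m]$ be a set of $\Omega(n)$ times.
For each $i\in I$ let $\cR_i$ be a finite union of cubes, connected through faces, one of which lies in $A_i$.
Assume that, uniformly in $i\in I$:
\begin{enumerate}
\item[(A)] if lattice points $x,x'\in\cR_i$ differ by $d$ times a coordinate vector, then the laws of $Y(i+m)$ given $Y(i)=x$ and given $Y(i)=x'$ can be coupled to agree with probability $\Omega(1)$;
\item[(B)] $\Pr(Y(i)=x)\gg b^{1-a}\sqrt m/n$ uniformly over lattice points $x\in\cR_i$;
\item[(C)] if a set $E$ contains an $o(1)$-fraction of each cube of $\cR_i$, then whp $Y(i)\in\cR_i\setminus E$.
\end{enumerate}
Then there is an $m$-twin $Y'$ such that whp $Y'(i)\in A_i$ for some $i$.
\end{lemma}
\begin{proof}
Take $Y'$ and $(f_i)$ from Lemma~\ref{lem:dual}, and let $\kappa\le1$ be the common value there.
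Then $\kappa\ge\E f_i$ for all $i$, and the sequence $(f_i)$ changes at most twice on average.
So we can fix $i\in I$ with $\Pr(f_i\ne f_{i+2m})\le4m/|I|$. For lattice points $x\in\cR_i$ put
\[
\chi(x):=\Pr(f_i=0\mid Y(i)=x),\qquad e(x):=\Pr(f_i\ne f_{i+2m}\mid Y(i)=x).
\]
By (B) we have $\sum_{x\in\cR_i}e(x)=o(b^{a-1}d)$.

For $x,x'$ as in (A), take two copies of $Y$, conditioned on $Y(i)=x$ and on $Y(i)=x'$.
By the Markov property we may couple their futures, independently of their pasts, so that they agree from time $i+m$ onwards with probability $\Omega(1)$.
The copies disagree on $f_i$ with probability at least $|\chi(x)-\chi(x')|$.
If both events occur, then the copies agree on $f_{i+2m}$, so one of them has $f_i\ne f_{i+2m}$. Hence
\[
|\chi(x)-\chi(x')|=O\bigl(e(x)+e(x')\bigr).
\]
Let $Q,Q'$ be cubes of $\cR_i$ that share a face.
Join each lattice point of $Q$ to its translate in $Q'$ by $b/d$ hops of length~$d$.
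Each point is used $O(b/d)$ times, so the averages of $\chi$ over $Q$ and $Q'$ differ by $O(b^{1-a}d^{-1}\sum_{x\in Q\cup Q'}e(x))$.

Now $\chi$ vanishes on the cube inside $A_i$.
Summing along self-avoiding paths of cubes, we see that the average of $\chi$ over every cube of $\cR_i$ is at most some $\eta=o(1)$.
Applying (C) to $E:=\{\chi>\sqrt\eta\}$ gives $1-\kappa\le\Pr(f_i=0)\le\sqrt\eta+o(1)$.
\end{proof}

\subsection{The lower bounds}
We verify the criterion using the following local estimate, which is proved in Appendix~\ref{sec:apx}.

\begin{lemma}[Following a path]\label{lem:local}
Let $Y$ be a non-degenerate density-dependent chain, and fix $t_0>0$.
Let $t_0n\le i<i+\ell\le K$ with $\ell\to\infty$, and let $x_i,\dots,x_{i+\ell}\in\RR^a$, where $x_i,x_{i+\ell}\in\ZZ^a$.
Suppose that $x_j-y(j/n)n=o(n)$ and $u_j:=x_{j+1}-x_j-F(j/n,x_j/n)=o(1)$, uniformly in~$j$.
Then, with $\cI:=\frac12\sum_{i\le j<i+\ell}u_j\tr G(j/n)^{-1}u_j$,
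\[
\Pr\bigl(Y(i+\ell)=x_{i+\ell}\mid Y(i)=x_i\bigr)\ge\ell^{-a/2}\exp\bigl(-(1+o(1))\cI-O(\sqrt{\cI}+1)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:twin}(b)]
We may assume that $m\to\infty$. Indeed, replacing $m$ by $\max\{m,\lceil\log n\rceil\}$ only shrinks the class of twins, and changes $\Lambda$ by a factor $1+o(1)$.

By continuity there are $k$, $t_0>0$ and a closed interval $\mathcal T\subseteq(t_0,T)$ of positive length on which $\Sigma^{t_0}_{kk}\ge(1-\eps/2)\gamma$.
Put $I:=\{i:i/n\in\mathcal T\}$ and $i_0:=\lceil t_0n\rceil$, and choose $b=\Theta(\sqrt n)$.
Let $A_i:=\{x:\|x-y(i/n)n\|\ge(1-\eps)\sqrt\gamma\Lambda\}$.
For $i\in I$ and $t=i/n$, let $\cR_i$ be the union of the cubes that meet the open ellipsoid
\[
\bigl\{y(t)n+\Lambda z:\ z\tr\Sigma^{t_0}(t)^{-1}z<1-\eps\bigr\}.
\]
This union is connected through faces.
The supremum of $z_k$ over the ellipsoid is at least $\sqrt{(1-\eps)(1-\eps/2)\gamma}$, and $b=o(\Lambda)$. So one of the cubes lies in $A_i$.

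\emph{Condition (A).}
Let $x\in\cR_i$ be a lattice point, and let $x^*$ be any lattice point within distance $2d$ of $x+[y(\frac{i+m}n)-y(\frac in)]n$.
Join $x$ to $x^*$ by the path for which $x_j-y(j/n)n$ is affine in~$j$.
Then $u_j=O(d/m+\Lambda/n)=O(m^{-1/2})$, so $\cI=O(1)$.
By Lemma~\ref{lem:local}, the chain moves from $x$ to $x^*$ in $m$ steps with probability $\Omega(m^{-a/2})$.
The points $x$ and $x'$ have at least $d^a$ such $x^*$ in common, which gives (A).

\emph{Condition (B).}
Write a lattice point of $\cR_i$ as $x=y(t)n+\Lambda z$, so that $z\tr\Sigma^{t_0}(t)^{-1}z\le1-\eps+o(1)$.
Put $\psi:=\Sigma^{t_0}(t)^{-1}z$, and let $\zeta$ solve
\[
\zeta'(\tau)=J(\tau)\zeta(\tau)+G(\tau)\Psi(t,\tau)\tr\psi,\qquad\zeta(t_0)=0.
\]
Then $\zeta(t)=\Sigma^{t_0}(t)\psi=z$.
By \eqref{eq:second}, with probability at least $1/2$ we have $X(i_0)=O(\sqrt n)$.
Given such a value of $Y(i_0)$, join it to $x$ by the path
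\[
x_j:=y(j/n)n+\Lambda\zeta(j/n)+\tfrac{i-j}{i-i_0}\,x^\circ\qquad(i_0\le j\le i),
\]
where $x^\circ=O(\sqrt n)$ is chosen so that $x_{i_0}=Y(i_0)$.
As $\sqrt n=o(\Lambda)$, linearising $F$ gives $u_j=\frac\Lambda n\bigl(G(j/n)\Psi(t,j/n)\tr\psi+o(1)\bigr)$. Therefore
\[
\cI=\tfrac{\Lambda^2}{2n}\bigl(\psi\tr\Sigma^{t_0}(t)\psi+o(1)\bigr)\le\tfrac12(1-\eps+o(1))\log(n/m).
\]
Lemma~\ref{lem:local} now gives $\Pr(Y(i)=x)\ge n^{-a/2}(m/n)^{(1-\eps)/2+o(1)}\gg n^{-a/2}\sqrt{m/n}$, which is (B).

\emph{Condition (C).}
For each constant $C$, the ball of radius $C\sqrt n$ around $y(t)n$ eventually lies in $\cR_i$, and it meets $O(1)$ cubes.
By \eqref{eq:second} it thus suffices to show that $\Pr(Y(i)\in E')\to0$ for every set $E'$ of $o(n^{a/2})$ lattice points.

Let $\mathbb Q$ be the law of the process that follows $Y$ until time $i_0$, and then takes independent steps with laws $\mu(j/n,y(j/n))$.
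By \eqref{eq:LLT} below, $q:=\mathbb Q(Y(i)\in E')=o(1)$.
Bounding the relative entropy of each step by its $\chi^2$-divergence gives
\[
D(\Pr\|\mathbb Q)=O\Bigl(\sum_j\E\|X(j)\|^2/n^2\Bigr)=O(1).
\]
So (C) follows from the standard inequality $\Pr(Y(i)\in E')\log(1/q)\le D(\Pr\|\mathbb Q)+\log2$.
Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:momlow}]
We may pass to subsequences.
If $m=\Omega(n)$, then $h_p=\Theta(\sqrt n)$ and simple random walk works.
So let $m=o(n)$.
If the first term in \eqref{eq:hp} is the larger one, apply Theorem~\ref{thm:twin}(b) to the lazy walk, whose steps $-1,0,1$ have probabilities $\frac14,\frac12,\frac14$.
Otherwise, by increasing $h$, we may assume that $h$ is an integer with
\[
\sqrt n\ll h\ll\bigl(n^2/\sqrt m\bigr)^{1/(p+1)}.
\]
Let $Y$ have independent steps. With probability $\pi:=(5h)^{-p}/2$ a step is a \emph{jump}, uniform on $\{-5h,\dots,5h\}$, and otherwise it is a lazy step.
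The steps are centred and have $p$th absolute moment at most~$1$, so every $m$-twin satisfies the two required conditions.
Since $n\pi=o(1)$, whp there are no jumps.

We apply Lemma~\ref{lem:crit} with $b=d$, $I=[n/4,n/2]\cap\ZZ$ and $A_i=\{x:|x|\ge h\}$, where $\cR_i$ is the union of the cubes contained in $[-3h,3h]$.
Conditions (A) and (C) hold for the lazy walk by the de~Moivre--Laplace theorem, and hence for~$Y$.

For (B), note that with probability $\Omega(n\pi)$ exactly one of the first $i$ steps is a jump and the others sum to at most $2h$ in absolute value.
Given this, $Y(i)$ equals any prescribed integer $x\in[-3h,3h]$ with probability $1/(10h+1)$.
So $\Pr(Y(i)=x)=\Omega(n/h^{p+1})\gg\sqrt m/n$, as required.
\end{proof}

\section{Concluding remarks}\label{sec:final}
For bounded changes, the heuristic in \cite[Section~1.1]{W19} is thus correct as it stands: the history is not needed for an $o(n)$ approximation.
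It is needed for the $O(\sqrt n)$ accuracy of \cite[Theorem~2]{W19}, which no memory of length $o(n)$ can guarantee.

Some restriction such as our lattice assumption is necessary in Theorem~\ref{thm:twin}(b). If $Y(i)$ determines the whole history, as can happen with real-valued steps, then every twin has the law of~$Y$.
Our twins come from a maximum flow and are not explicit. It would be interesting to have simple constructions for general $m$, and to find the second-order term of the worst-case error.

\appendix
\section{Appendix: proofs of the auxiliary lemmas}\label{sec:apx}
\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $P_i$ be a regular conditional law of $Y(i+1)$ given $W(i)$.
Start the new process with the law of $Y(0)$, and at time $i$ draw its next value from $P_i$, evaluated at its own window.
If $W(i)$ has the correct law, then so does $(W(i),Y(i+1))$, and hence so does $W(i+1)$. The claim follows by induction.
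\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Form a network with a source and one vertex $(i,\omega)$ for each possible value $\omega$ of $W(i)$.
The arc from the source to $(0,\omega)$ has capacity $\Pr(W(0)=\omega)$. The arc from $(i,\omega)$ to $(i+1,\omega')$ has capacity $\Pr(W(i)=\omega,\,W(i+1)=\omega')$.
These capacities form a unit flow from the source to layer~$K$.
A random path from the source to layer $K$ defines an $m$-twin if it uses each arc with probability equal to its capacity.

Call $(i,\omega)$ a \emph{target} if the last entry of $\omega$ lies in $A_i$.
Take a maximum flow from the source to the targets, of value $\kappa$, and a minimum cut.
Let $f_i$ indicate that $(i,W(i))$ lies on the target side of the cut.
The capacity of the cut is $\E\sum_i(f_i-f_{i-1})_+$, and it equals~$\kappa$.

Decompose the maximum flow into weighted paths that end at targets.
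The unused capacities have net outflow $1-\kappa$ at the source. At any other vertex before layer $K$, their net outflow is the weight of the paths ending there.
So they decompose into weighted paths from these vertices to layer~$K$.
Concatenating the two families gives a twin that visits a target with probability at least~$\kappa$.
Equality holds because every path that visits a target crosses the cut.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use the classical local limit theorem in the following form.
Let $V$ be a sum of $\ell\to\infty$ independent $S$-valued vectors, each taking every value in $S$ with probability $\Omega(1)$. Then
\begin{equation}\label{eq:LLT}
\max_x\Pr(V=x)=O(\ell^{-a/2}),\qquad\text{and}\qquad\Pr(V=\E V)=\Omega(\ell^{-a/2})\ \text{ if }\E V\in\ZZ^a.
\end{equation}
(Since the differences of $S$ generate $\ZZ^a$, each characteristic function has modulus at most $e^{-c\|\theta\|^2}$ on $[-\pi,\pi]^a$. Now use Fourier inversion and dominated convergence.)

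We first \emph{change the measure}.
Let $\bar\mu_j:=\mu(j/n,x_j/n)$. It has mean $F_j:=F(j/n,x_j/n)$ and covariance $G_j=G(j/n)+o(1)$.
Its point probabilities and the eigenvalues of $G_j$ are $\Omega(1)$.
Put $g_j(s):=u_j\tr G_j^{-1}(s-F_j)=O(\|u_j\|)$.
Under $\mathbb Q$ let the steps $s_j$ be independent, with laws $(1+g_j)\bar\mu_j$. Then $s_j$ has mean $x_{j+1}-x_j$.

Put $V_j:=x_i+\sum_{i\le l<j}s_l$ and $\mathcal B:=\{V_{i+\ell}=x_{i+\ell}\}$, so that $\mathbb Q(\mathcal B)=\Omega(\ell^{-a/2})$ by \eqref{eq:LLT}.
The probability that we seek equals
\begin{equation}\label{eq:LR}
\E_{\mathbb Q}\Bigl(\mathbf 1_{\mathcal B}\prod_j\frac{1+\varphi_j(V_j-x_j)}{1+g_j(s_j)}\Bigr),\qquad\text{where }\varphi_j(z):=\frac{\mu_{s_j}(j/n,(x_j+z)/n)}{\bar\mu_j(s_j)}-1.
\end{equation}
The function $\varphi_j$ is $O(1/n)$-Lipschitz and vanishes at $0$. For fixed $z$,
\[
\E_{\mathbb Q}\varphi_j(z)=\sum_sg_j(s)\bigl[\mu_s(j/n,(x_j+z)/n)-\bar\mu_j(s)\bigr]=O(\|u_j\|\,\|z\|/n).
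\]

Next we \emph{split the steps into two halves}.
For $j$ in the first half put $z_j:=\sum_{i\le l<j}(s_l-\E_{\mathbb Q}s_l)$, and for $j$ in the second half put $z_j:=-\sum_{j<l<i+\ell}(s_l-\E_{\mathbb Q}s_l)$.
On $\mathcal B$ we have $V_j-x_j=z_j+O(1)$.
Reveal the first half forwards and the second half backwards, so that $z_j$ is known before~$s_j$.
In each half the following hold under~$\mathbb Q$.
\begin{itemize}
\item $\E\max_j\|z_j\|^2=O(\ell)$, by Doob's inequality.
\item $\sum_j\varphi_j(z_j)$ is a martingale of variance $O(\ell^2/n^2)=O(1)$, plus a compensator of $L^1$-norm $O(\sum_j\|u_j\|\sqrt\ell/n)=O(\sqrt\cI)$.
\item $\sum_j\log(1+g_j(s_j))$ has variance $O(\cI)$. Its means over the two halves add up to $(1+o(1))\cI$.
\end{itemize}
Call a half \emph{bad} if $\max_j\|z_j\|>C\sqrt\ell$, if $|\sum_j\varphi_j(z_j)|>C(\sqrt\cI+1)$, or if the last sum deviates from its mean by more than $C(\sqrt\cI+1)$.
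This event has probability $O(1/C)$ and depends only on the steps of that half.
Applying \eqref{eq:LLT} to the other half, its intersection with $\mathcal B$ has probability $O(\ell^{-a/2}/C)$. This is at most $\mathbb Q(\mathcal B)/4$ for a large constant~$C$.

So with probability at least $\mathbb Q(\mathcal B)/2$, the event $\mathcal B$ holds and neither half is bad.
In that case $\varphi_j(V_j-x_j)=\varphi_j(z_j)+O(1/n)=O(n^{-1/2})$, whence $\sum_j\log(1+\varphi_j(V_j-x_j))=\sum_j\varphi_j(z_j)+O(1)$.
The product in \eqref{eq:LR} is then at least $\exp(-(1+o(1))\cI-O(\sqrt\cI+1))$, which proves the lemma.
\end{proof}

\end{document}
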